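# The price of cycles in consideration set structures for network revenue management

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice deterministic linear program ($CDLP$) of network revenue management is hard to solve when the consideration sets of customer segments overlap. Its segment-based relaxation with product cuts ($SDCP+$) is exact when the overlaps form a tree. We determine how large the error can be when they do not. Fix which segments share blocks of products, and let block sizes, prices and capacities vary. For regular choice models, the supremum of $SDCP{+}/CDLP$ equals a fractional covering number of the structure.

If any two overlaps are equal or disjoint, this number is the fractional induced arboricity of the intersection graph, and mixtures of logits approach it. It is $k/(k-1)$ for a ring of $k$ segments, and its supremum is 4 when no product is considered by more than two segments. For such structures the worst case does not improve when we add all cycle-flow and synchronization inequalities. It still does not improve when we add every valid inequality that distinguishes at most $q$ kinds of offer set in each block, for any fixed $q$.

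Keywords: network revenue management, consideration sets, worst-case analysis, induced arboricity

## 1 Introduction and literature review

In choice-based network revenue management a firm repeatedly decides which products to offer, and the products draw on common perishable resources. Customers belong to segments, each interested only in its own consideration set. The firm cannot observe the segment of a customer, so one offer set has to serve them all.

The standard upper bound on expected revenue is the $CDLP$ of Gallego et al. [9] and Liu and van Ryzin [11]. Generating its columns is NP-hard when consideration sets overlap (Bront et al. [6]). Talluri [19] relaxes it by giving each segment its own offer sets. Meissner et al. [12] add product cuts that make the segments agree on shared products, which gives $SDCP+$.

Strauss and Talluri [17] prove that $SDCP{+}=CDLP$ when the intersection graph of the consideration sets is a forest, and in [18] they also treat nested sets. In [17] they exhibit a cycle with ratio $3/2$ and introduce two families of cuts, cycle-flow and synchronization inequalities, to repair cycles. We ask how much the cycles of a given structure can cost, and how much of that cost the cuts are sure to recover.

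For regular choice models, a class that contains all random utility models, we answer the first question for every structure (Propositions 1 and 2). The worst case is taken over all sizes of the overlaps. When overlaps are pairwise equal or disjoint, the answer is a simple invariant of the intersection graph and is approached by mixtures of multinomial logit (MNL) models (Proposition 3). For these structures the cuts recover nothing in the worst case, and neither does a much larger family (Proposition 5).

The closest earlier results characterize exactness or bound the error from one side. Vorob'ev [20] and Atserias and Kolaitis [2] show that locally consistent distributions always have a joint extension precisely on acyclic hypergraphs. Carbonnel et al. [7] characterize the structures on which Sherali–Adams relaxations of valued constraint problems are exact. Romero et al. [13] obtain approximation schemes from those relaxations by fractionally covering a structure with parts of small treewidth, and our upper bound follows the same covering principle. In assortment optimization, Aouad et al. [1] and Feldman et al. [8] give guarantees in terms of the length of preference lists. To our knowledge, neither the exact ratio for each structure nor the worst-case value of the cuts was known.

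Our constructions borrow several ideas. Geometrically spaced prices, with cheap products blocking expensive ones, come from the hardness reduction in [1]. Lemma 1 is a probabilistic counterpart of the tree projection theorem of Sagiv and Shmueli [14]. Its proof iterates the modular equations of [2], in the way Hubička et al. [10] unwind cycles. Proposition 5 uses the energy-increment argument familiar from Szemerédi's regularity lemma.

We set up the model in §2 and prove the general formula in §3. Random utility models are treated in §4, particular structures in §5, and the cuts in §6. We conclude in §7.

## 2 Model and notation

Product $j\in J$ has price $r_j\ge0$ and a 0–1 resource vector $\vec A_j$. The capacities are $\vec c_0\ge\vec 0$ and there are $T$ periods. In each period a customer of segment $l\in\{1,\dots,L\}$ arrives with probability $\lambda_l$. When $S$ is offered she buys $j$ with probability $P^l_j(S)$. This probability depends only on $S\cap C_l$, where $C_l$ is her consideration set, and it vanishes for $j\notin S\cap C_l$. We write $R^l(S)=\sum_j r_jP^l_j(S)$.

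Choice is *regular* if enlarging the offer set never increases the probability of buying a product that was already offered, or of buying nothing (see Berbeglia and Joret [5]). Every random utility model is regular.

A *structure* consists of a finite set $I$ of *blocks* and nonempty sets $N_1,\dots,N_L$ with union $I$. An instance has this structure if $J$ is partitioned into nonempty sets $B_i$, $i\in I$, with $C_l=\bigcup_{i\in N_l}B_i$. A structure for a given instance is obtained by grouping products according to the segments that consider them. The structure does not restrict the sizes of the $B_i$.

A *face* is a subset of some $N_l$. An *incidence* is a pair $(l,i)$ with $i\in N_l$. The incidences form the edge set $E$ of a bipartite graph $G$ on segments and blocks.

A structure is *separated* if any two segments share at most one block. An instance has a separated structure exactly when its overlaps $C_l\cap C_m$, $l\ne m$, are pairwise equal or disjoint. In that case $G$ is the intersection graph of [17], with a pendant node added for each block that only one segment considers.

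## 3 Approximations

### 3.1 $CDLP$ and $SDCP+$

$CDLP$ chooses the time $w_S\ge0$ for which each set $S\subseteq J$ is offered:
$$
\max\ \sum_{S}w_S\sum_l\lambda_lR^l(S)\quad\text{s.t.}\quad\sum_Sw_S\sum_{l,j}\lambda_lP^l_j(S)\vec A_j\le\vec c_0,\qquad\sum_Sw_S=T .
$$
In $SDCP+$ each segment uses its own weights $w^l_S\ge0$, $S\subseteq C_l$, in its terms of the objective and of the capacity constraint. These weights sum to $T$ and satisfy the product cuts
$$
\sum_{S\supseteq U}w^l_S=\sum_{S\supseteq U}w^m_S\qquad\text{for all }l,m\text{ and }U\subseteq C_l\cap C_m. \tag{1}
$$
We have eliminated the auxiliary capacity variables of [17].

By inclusion–exclusion, (1) says that the distributions $w^l/T$ and $w^m/T$ agree on $C_l\cap C_m$. Every $CDLP$ solution projects to an $SDCP+$ solution, so $CDLP\le SDCP+$. Ratios are always taken over instances with $CDLP>0$.

### 3.2 Example showing that some assumption on choice is needed

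Take $T=1$, three segments with $\lambda_l=1/3$, and three blocks $\{(i,0),(i,1)\}$, $i=1,2,3$. These six products have price 0 and use a resource of capacity $c$. Each segment considers a different pair of blocks. It also considers a private product of price 1 that uses a second, ample resource.

A segment buys its private product if that product is offered together with exactly one product from each of its two blocks, and the two bits differ. Otherwise it buys an offered shared product from its blocks, if there is one.

In $SDCP+$ each segment mixes the bit patterns 01 and 10 equally. This earns 1 and uses none of the first resource. If a single offer set sells a private product, then all three segments see a shared product. Three bits cannot be pairwise different, so some segment buys a shared product. Hence $CDLP\le3c$, and the ratio is unbounded as $c\to0$.

### 3.3 A covering number for consideration sets

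Call a graph $H$ on a set $W\subseteq I$ *admissible* if it is chordal and each of its cliques is a face. Induced subgraphs of admissible graphs are admissible. We say that $H$ *covers* the incidence $(l,i)$ if $i\in W$ and $N_l\cap W$ is a clique of $H$. In words, the firm closes the blocks outside $W$ and coordinates the open ones along $H$.

Let $1/\rho$ be the largest $p$ for which some random admissible graph covers each incidence with probability at least $p$. The complete graph on $N_l$ is admissible, so $1\le\rho<\infty$. By the minimax theorem there are weights $y_{li}\ge0$, summing to 1, such that
$$
\text{every admissible graph covers incidences of total weight at most }1/\rho. \tag{2}
$$

**Proposition 1.** *Under regular choice, $SDCP{+}\le\rho\cdot CDLP$.*

**Proof**

Let $\pi\ge0$ be optimal dual prices for the capacity constraints of $CDLP$. Put $\tilde r_j=r_j-\pi\cdot\vec A_j$ and $J^+=\{j:\tilde r_j>0\}$. By duality,
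$$
CDLP=\pi\cdot\vec c_0+Tz,\qquad z=\max_S\sum_{l,j}\lambda_l\tilde r_jP^l_j(S).
$$
Take a feasible solution of $SDCP+$, let $S_l$ have distribution $w^l/T$, and put
$$
x_{li}=\lambda_l\sum_{j\in B_i\cap J^+}\tilde r_j\,\mathbb E P^l_j(S_l).
$$
The value of this solution is at most $\pi\cdot\vec c_0+T\sum_E x_{li}$. By (1), for a face $K\subseteq N_l$ the law $\mu_K$ of $(S_l\cap B_i)_{i\in K}$ does not depend on $l$.

Let $H$ be admissible on $W$. As $H$ is chordal, we can order $W$ so that each $i$ forms a clique $K_i$ with its earlier neighbors. In this order, draw $X_i\subseteq B_i$ from $\mu_{K_i}$, conditionally on the sets already drawn for those neighbors. Every clique lies in the $K_i$ of its last vertex. So by induction $(X_i)_{i\in K}$ has law $\mu_K$ for every clique $K$.

Offer $S^*=J^+\cap\bigcup_{i\in W}X_i$. If $H$ covers $(l,i)$, we can couple $S^*$ with $S_l$ so that
$$
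S^*\cap C_l\subseteq S_l\qquad\text{and}\qquad S^*\cap B_i=S_l\cap B_i\cap J^+.
$$
By regularity, the expected adjusted revenue from segment $l$ on block $i$ is then at least $x_{li}$. The other incidences contribute nonnegative amounts, because $S^*\subseteq J^+$.

Thus $z$ is at least the sum of $x_{li}$ over the covered incidences. Averaging over $H$ gives $\sum_Ex_{li}\le\rho z$, and the result follows since $\rho\ge1$. □

### 3.4 Tightness for every structure

We first construct local distributions with which no global choice can agree on more than an admissible part. Given finite label sets $\Lambda_i$, consider distributions $\mu_K$ on $\prod_{i\in K}\Lambda_i$, one for each face $K$. We call them *consistent* if $\mu_{K'}$ is the marginal of $\mu_K$ whenever $K'\subseteq K$. For a labeling $s\in\prod_{i\in I}\Lambda_i$, let $\mathcal K(s)$ be the set of faces $K$ with $\mu_K(s_K)>0$. This set is closed under taking subsets.

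**Lemma 1.** *Every structure has finite label sets and consistent distributions with the following property. For each labeling $s$ there is an admissible graph on $I$ in which all members of $\mathcal K(s)$ are cliques.*

**Proof**

Call $s$ *bad* if no such graph exists. Start with one label per block. We describe a refinement that keeps every single label of positive probability. It either removes all bad labelings or strictly reduces the maximum of $|\mathcal K(s)|$ over them. Repeating it proves the lemma.

Let $s$ be bad, and let $H$ be the graph whose edges are the two-element members of $\mathcal K(s)$. All members of $\mathcal K(s)$ are cliques of $H$, so $H$ is not admissible. One of two cases therefore holds.

- $H$ has a chordless cycle of length at least 4. Let $\mathcal D_s$ be its set of edges and let $m_s=2$.
- $H$ has a clique outside $\mathcal K(s)$. Take a minimal one, of size $k\ge3$. Let $\mathcal D_s$ be its subsets of size $k-1$ and let $m_s=k-1$.

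In both cases $\mathcal D_s\subseteq\mathcal K(s)$, each block lies in either $0$ or $m_s$ members of $\mathcal D_s$, and no member of $\mathcal K(s)$ contains two members of $\mathcal D_s$. Choose residues $\beta_D$ with sum 1 modulo $m_s$. The equations
$$
\sum_{i\in D}x_i\equiv\beta_D\pmod{m_s},\qquad D\in\mathcal D_s, \tag{3}
$$
have no common solution, since adding them gives $0\equiv1$.

A new label consists of an old label and one residue modulo $m_s$ for each bad $s$. On a face $K$, first draw old labels $\sigma$ from $\mu_K$. Then, independently for each bad $s$, draw the residues $(x_i)_{i\in K}$ uniformly, subject to equation (3) for any $D\in\mathcal D_s$ with $D\subseteq K$ and $\sigma_D=s_D$.

There is at most one such $D$, because $\{i\in K:\sigma_i=s_i\}\in\mathcal K(s)$. If a coordinate in $D$ is dropped, the remaining residues are uniform and unconstrained. So the new distributions are consistent. Since $|D|\ge2$, each new label has positive probability.

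Let $s'$ be a new labeling with old part $s$. Then $\mathcal K(s')\subseteq\mathcal K(s)$, so $s'$ can be bad only if $s$ is. In that case $s'$ violates one of the equations (3), and the corresponding $D$ lies in $\mathcal K(s)\setminus\mathcal K(s')$. □

We turn labels into products by the following device, which we use again in §4.

**Ladder instances.** Take label sets $\Lambda_i$, weights $y_{li}\ge 0$ summing to 1, and an integer $\tau$. Block $B_i$ consists of the products $(i,x,t)$ with label $x\in\Lambda_i$ and *level* $t\in\{1,\dots,\tau\}$. The $\tau$ products of a block that have a given label form a *ladder*.

Number all products $1,\dots,n$, with lower levels first. Product $j$ has price $M^j$, where $M=3nL$. Let $T=1$ and $\lambda_l=1/L$, and let all products use one resource of capacity 1, which never binds.

For an offer set $S$, let $s_i$ be the label of the cheapest offered product in $B_i$ (arbitrary if there is none). Let $W_t$ be the set of blocks with an offered product of level at most $t$. Call level $t$ *steady* if $W_t=W_{t-1}$. At most $|I|$ levels are not steady.

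Each of our choice models declares some products of $S\cap C_l$ *active* for $l$, and an active product in $B_i$ always has label $s_i$. If $n_{li}(S)$ counts the products of $B_i$ active for $l$, the models satisfy
$$
R^l(S)\ge\sum_{i\in N_l}y_{li}n_{li}(S),\qquad\sum_lR^l(S)\le1+\sum_Ey_{li}n_{li}(S). \tag{4}
$$
Suppose that, for every $S$ and every steady level, the incidences with an active product at that level have weight at most $\theta$. An incidence has at most one active product per level, so
$$
L\cdot CDLP\le\tau\theta+|I|+1. \tag{5}
$$

**Proposition 2.** *For every structure, the supremum of $SDCP{+}/CDLP$ over instances with that structure and regular choice equals $\rho$.*

**Proof**

Use the labels of Lemma 1 and the weights in (2). Declare $j\in S\cap C_l$ active for $l$ if the products of $S\cap C_l$ numbered at most $j$ use at most one label per block, and these labels jointly have positive probability. For $j\in S\cap B_i$ and $i\in N_l$, set
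$$
P^l_j(S)=M^{-j}\bigl(y_{li}\mathbf 1[j\text{ is active for }l]+2/M\bigr).
$$
These probabilities sum to less than 1, and (4) holds.

Adding a product $j'$ to $S$ affects the other products only by deactivating some $j>j'$. Their probabilities fall by at most $\sum_{j>j'}M^{-j}\le2M^{-j'-1}$ in total, and $j'$ is bought with at least that probability. So the model is regular.

Let segment $l$ offer the ladders of labels drawn from $\mu_{N_l}$. This satisfies (1) and makes every offered product active. Hence $L\cdot SDCP{+}\ge\tau$.

Now take any $S$, and let $H$ be the graph that Lemma 1 gives for its labeling $s$. Suppose a product of $B_i$ at a steady level $t$ is active for $l$. The cheapest offered products of all blocks in $N_l\cap W_t$ precede it, so $N_l\cap W_t\in\mathcal K(s)$. Thus the subgraph of $H$ induced on $W_t$ covers $(l,i)$.

By (2), inequality (5) holds with $\theta=1/\rho$. Let $\tau\to\infty$ and combine with Proposition 1. □

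## 4 Random utility and the intersection graph

The induced arboricity of a graph is the least number of induced forests that cover its edges (Axenovich et al. [3]). We need the fractional version $\mathrm{ia}^*(G)$. Its reciprocal is the largest $p$ for which some random induced forest contains each edge with probability at least $p$.

Pendant block nodes and segments without overlaps can be added to any induced forest. So for separated structures $\mathrm{ia}^*(G)$ can be computed on the intersection graph itself, taking the value 1 if that graph has no edges.

**Proposition 3.** *Every structure has $\rho\le\mathrm{ia}^*(G)$. For a separated structure, $\rho=\mathrm{ia}^*(G)$, and this is still the supremum of $SDCP{+}/CDLP$ when each segment must follow a random utility model, or a finite mixture of MNL models.*

**Proof**

Take an induced forest of $G$ with segment set $F$ and block set $W$. Join two blocks of $W$ if they lie in a common $N_l$ with $l\in F$. Every cycle of the resulting graph stays within one of the cliques $N_l\cap W$, $l\in F$. The graph is therefore admissible, and it covers every edge of the forest. This proves $\rho\le\mathrm{ia}^*(G)$.

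Now let the structure be separated. By the minimax theorem, choose weights $y$ under which every induced forest has weight at most $1/\mathrm{ia}^*(G)$.

Let $\Sigma=\mathbb F_2^E$, with unit vectors $e_{li}$. We build a ladder instance in which every block has label set $\Lambda=\Sigma^d$, the words of some length $d\ge1$. Two products $(i,x,t)$ and $(i',x',t')$ of $C_l$ are *compatible* for $l$ if either

- $i=i'$ and $x=x'$, or
- $i\ne i'$, the word $x+x'$ is nonzero, and its first nonzero letter is $e_{li}+e_{li'}$.

For $i\in N_l$ and $j\in B_i$, a customer of segment $l$ has type $j$ with probability $y_{li}M^{-j}$. Her preference list consists of the cheaper products of $C_l$ that are incompatible with $j$, in any fixed order, followed by $j$. She buys the first offered product on the list. With the remaining probability the list is empty. This is a random utility model.

Declare $j\in S\cap C_l$ active for $l$ if it is compatible with all cheaper products in $S\cap C_l$. Type $j$ contributes $y_{li}$ to $R^l(S)$ if $j$ is active, and at most $y_{li}/M$ otherwise. So (4) holds.

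**Claim:** Let $t$ be steady, and let $F$ be the set of segments with an active product at level $t$. Then $F\cup W_t$ induces a forest in $G$.

Let $l\in F$ have an active product of level $t$ in $B_i$. For every other $i'\in N_l\cap W_t$, the word $s_i+s_{i'}$ has first nonzero letter $e_{li}+e_{li'}$. These letters are distinct for distinct $i'$. It follows that, for any two distinct $i',i''\in N_l\cap W_t$, the word $s_{i'}+s_{i''}$ is nonzero and its first nonzero letter is supported on edges at $l$.

A cycle in $F\cup W_t$ would give one such word for each of its segments, and these words would sum to zero. Consider the earliest position at which one of them is nonzero. The nonzero letters there have disjoint supports, so they cannot cancel. This proves the claim.

By (5), for every $d$,
$$
L\cdot CDLP\le\tau/\mathrm{ia}^*(G)+|I|+1. \tag{6}
$$

Take $d=1$. Let segment $l$ draw $z\in\Sigma$ uniformly and offer the ladder of $z+e_{li}$ in each block $i\in N_l$. Each label is uniform and two segments share at most one block, so (1) holds. All offered products are active, so $L\cdot SDCP{+}\ge\tau$. As $\tau\to\infty$, the resulting lower bound on the ratio tends to $\mathrm{ia}^*(G)$. Proposition 1 then gives $\rho=\mathrm{ia}^*(G)$.

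Finally, a list of length $h$ is the limit, as $\xi\to\infty$, of MNL models with weights $\xi^h,\dots,\xi$ along the list, weight 1 for not buying, and weight $1/\xi$ on the rest of $C_l$. Capacity never binds, so both optimal values are continuous in the choice probabilities. □

## 5 Applications

### 5.1 Rings

Let $k\ge3$ segments form a ring, each sharing a separate block with each of its two neighbors. The intersection graph is a cycle with $2k$ edges. An induced forest misses at least two edges, and deleting a uniformly random node misses each edge with probability $1/k$. Hence $\rho=k/(k-1)$.

The example in [17] is a ring with $k=3$ and ratio $3/2$, and its choice model is not regular. By Proposition 3, mixtures of logits on that structure can come arbitrarily close to $3/2$ but cannot exceed it.

### 5.2 The two-hub network

In the two-hub test network of [17], each origin-destination pair has two flexible segments and one segment for each of at most three itineraries. One itinerary gives a tree, and two give a ring of four segments. Three give three paths of length four between the flexible segments. We show that this last graph has $\mathrm{ia}^*=7/5$.

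Choose among five deletions: either flexible segment, with probability $2/7$ each, or a pair of itinerary segments, with probability $1/7$ each. What remains is a forest, and each edge survives with probability $5/7$.

Conversely, put weight $2/21$ on the six edges at flexible segments and $1/14$ on the other six. An induced forest omits a flexible segment, or interior nodes of two different paths. Either way it loses weight at least $2/7$.

So $CDLP\ge\frac57\,SDCP+$ on this network for all fares, capacities and regular choice models. The constant is best possible if the blocks may be enlarged.

### 5.3 Products shared by few segments

**Proposition 4.** *If choice is regular and each product is considered by at most $\Delta\ge2$ segments, then*
$$
SDCP{+}\le\frac{\Delta^\Delta}{(\Delta-1)^{\Delta-1}}\,CDLP.
$$
*For $\Delta=2$ the constant 4 is best possible, even for mixtures of MNL models.*

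**Proof**

Keep each segment independently with probability $1/\Delta$, and keep the blocks adjacent to at most one kept segment. The result is an induced forest that contains each edge with probability at least $\frac1\Delta(1-\frac1\Delta)^{\Delta-1}$. Propositions 1 and 3 give the bound.

For tightness, take $L$ segments and one block for each pair of them. Consider an induced forest with $f$ segments. It has at most $f(L-f)\le L^2/4$ blocks of degree one and at most $L-1$ blocks of degree two. So it contains at most $L^2/4+2L$ of the $L(L-1)$ edges, and $\mathrm{ia}^*\to4$ as $L\to\infty$. □

## 6 Cycle cuts

In this section the structure is separated. A cycle of $G$ then has the form $l_1,i_1,l_2,\dots,l_k,i_k$ with $k\ge3$. We put $i_0=i_k$.

### 6.1 Cycle-flow inequalities and coarse cuts

Choose a nonempty subset of each $B_{i_h}$, and let $O_h$ be the event that all of it is offered, with $O_0=O_k$. The cycle-flow inequality of [17] is
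$$
w^{l_1}(O_1\setminus O_0)\le\sum_{h=2}^kw^{l_h}(O_{h-1}\setminus O_h).
$$
It holds for any joint distribution of $k$ events, and it looks at each block through a single yes-or-no question.

We allow much more. A *$q$-coloring* assigns, for each $i$, one of $q$ colors to every subset of $B_i$. Under $w^l/T$ the colors of the blocks in $N_l$ have a joint law. Call $w$ *$q$-consistent* if, for every $q$-coloring, these $L$ laws are marginals of one distribution on $\{1,\dots,q\}^I$.

Requiring this amounts to adding every inequality that is valid for all offer sets and depends on each block only through $q$ colors. The inequality need not be supported on a cycle. For $q=2$ we obtain the cycle-flow inequalities, and also the odd-cycle inequalities of Barahona and Mahjoub [4] for an arbitrary two-way partition at each block (cf. Sontag and Jaakkola [16]). For general $q$ we obtain the coarsened cluster constraints of Sontag et al. [15] with at most $q$ parts per block.

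### 6.2 Synchronization inequalities

Let $w_h(U,U')$ be the weight that $l_h$ gives to sets meeting $B_{i_{h-1}}$ in $U$ and $B_{i_h}$ in $U'$. For each pair $(U_0,U_1)$, we require that the weight $w_1(U_0,U_1)$ can be divided among sequences $(U_1,U_2,\dots,U_k)$ with $U_h\subseteq B_{i_h}$ and $U_k=U_0$. For $h=2,\dots,k$, the sequences with $(U_{h-1},U_h)=(U,U')$ may carry at most $w_h(U,U')$ in total.

This implies each version of the synchronization inequalities in [17]. There the root is a single offer set, and the bounds apply to one branch at a time. To obtain such a flow, scale ours down to the weight of the root set, and split each step among offer sets in proportion to $w$.

### 6.3 The worst case is unchanged

Let $SDCP^{+q}$ be $SDCP+$ with $q$-consistency and with the synchronization constraints for all cycles, roots and directions. Then $CDLP\le SDCP^{+q}\le SDCP+$. On a fixed instance $SDCP^{+q}=CDLP$ for large $q$, so hard instances must grow with $q$.

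**Proposition 5.** *For every separated structure and every fixed $q\ge2$, the supremum of $SDCP^{+q}/CDLP$ equals $\mathrm{ia}^*(G)$. This holds over regular models, over random utility models, and over finite mixtures of MNL models.*

The solution in §4 puts its inconsistency in the first letter of the labels, where a coloring can detect it. We now put it at a random position of a long word. A coloring with few colors can be sensitive to only a few positions. The main difficulty is that the constraints must hold exactly, including for colors of very small probability.

**Proof**

The upper bound follows from Propositions 1 and 3. For the lower bound, fix $0<\varepsilon<1$ and put
$$
b=|\Sigma|,\quad\kappa=b^{|E|},\quad\delta=\frac{\varepsilon}{3(|E|+L)q^{|I|}},\quad\eta=\frac{\delta}{2\kappa q|I|},\quad\gamma=\frac{\delta^2\eta^{2|I|}}{4|I|}.
$$
Choose integers $g\ge|I|/(\gamma\eta\delta)$ and $d>g$ with $b^{g-d}\le\varepsilon/3$. Use the instance of Proposition 3 with words of length $d$.

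For $0\le h<g$ define two laws for the labels.

- Under $\nu_h$, all blocks share a uniform prefix of length $h$. All later letters are independent and uniform.
- Under $\mu_{l,h}$, the blocks of $N_l$ share a uniform prefix of length $h$. The next letter of block $i$ is $z+e_{li}$, for a single uniform $z\in\Sigma$. All later letters are independent and uniform.

Let $\nu$ and $\mu_l$ be their averages over $h$. Segment $l$ offers the ladders of labels drawn from
$$
w^l=\frac{\mu_l+\delta\nu+\varepsilon\nu_0}{1+\delta+\varepsilon},
$$
where $\nu$ and $\nu_0$ are restricted to $N_l$.

Each single label is uniform, so (1) holds. Under $\mu_l$ all offered products are active, so the value of $w$ is at least $\tau/(L(1+2\varepsilon))$. We show that $w$ satisfies the added constraints. By (6), letting $\tau\to\infty$ and then $\varepsilon\to0$ will finish the proof. The added constraints do not involve choice probabilities, so the passage to MNL mixtures is as before.

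*Step 1: synchronization.* Only pairs $(U_0,U_1)$ of ladders have positive weight. The last $d-g$ letters are independent across blocks, so
$$
w_1(U_0,U_1)\le b^{g-d}/|\Lambda|\le\varepsilon/(3|\Lambda|).
$$
Divide this weight equally among all choices of ladders $U_2,\dots,U_{k-1}$. Since $k\ge3$, each pair $(U_{h-1},U_h)$ with $h\ge2$ contains a freely chosen ladder. It therefore carries at most $\varepsilon/(3|\Lambda|^2)$. The term $\varepsilon\nu_0$ alone gives every pair of ladders at least this weight.

*Step 2: a global measure for one prefix.* Fix a $q$-coloring. Through their ladders, it colors the labels of each block. For a prefix $\omega$, let $m_i^\omega$ be the law of the color at block $i$ of a uniform label beginning with $\omega$.

In this step $\omega$ is fixed and has length $h<g$. We write $m_i=m_i^\omega$, and $m_N$ for the product of the $m_i$ over $i\in N$. Given $\omega$, the colors on $N_l$ have law $m_{N_l}$ under $\nu_h$. Under $\mu_{l,h}$ they have law
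$$
f_l(u)=\frac1b\sum_{z\in\Sigma}\ \prod_{i\in N_l}m_i^{\omega(z+e_{li})}(u_i), \tag{7}
$$
where $\omega(z+e_{li})$ is $\omega$ extended by one letter. The one-block marginals of $f_l$ are the $m_i$. Since $m_i^{\omega z}\le b\,m_i^\omega$, we also have $f_l\le b^{|N_l|}m_{N_l}$.

For each block $i$ define a distribution $\Pi_i$ on $\{1,\dots,q\}^I$. Draw the color of $i$ from $m_i$. Given that color, extend it to each $N_l\ni i$ independently according to $f_l$. Draw every remaining color independently from its marginal. This is well defined because the sets $N_l\setminus\{i\}$ with $N_l\ni i$ are disjoint. The marginal of $\Pi_i$ on each $N_l\ni i$ is $f_l$, and $\Pi_i\le\kappa\,m_I$.

Call color $v$ *rare* at $i$ if $m_i(v)<\eta$. The rare colors at a block have total probability at most $q\eta$. Call $\omega$ *calm* if $f_l(u)\ge(1-\delta/2)m_{N_l}(u)$ for all $l$ and all $u$ without a rare coordinate.

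Let $Q^\omega$ be the sum of the following measures:

- for each $i$, the restriction of $\Pi_i$ to color vectors whose only rare coordinate is $i$;
- if $\omega$ is calm, the restriction of $m_I$ to vectors with no rare coordinate.

Denoting marginals by subscripts, we claim that
$$
Q^\omega_{N_l}\le f_l+\delta m_{N_l}, \tag{8}
$$
$$
Q^\omega_i(v)\ge(1-\delta)m_i(v)\qquad\text{if $v$ is rare at $i$ or $\omega$ is calm.} \tag{9}
$$

For (8), fix a color vector $u$ on $N_l$. The terms with $i\notin N_l$ contribute at most $|I|\kappa q\eta\,m_{N_l}(u)=\frac\delta2m_{N_l}(u)$. At most one other term is nonzero at $u$. If $u$ has exactly one rare coordinate, that term is at most $f_l(u)$. If $u$ has none, the term is present only for calm $\omega$, and is then at most $m_{N_l}(u)\le f_l(u)+\frac\delta2m_{N_l}(u)$.

For (9), use the term of $\Pi_i$ if $v$ is rare, and the term of $m_I$ otherwise. Before restriction it gives color $v$ at $i$ the mass $m_i(v)$. Discarding vectors with a rare coordinate other than $i$ removes at most $\kappa|I|q\eta\,m_i(v)=\frac\delta2m_i(v)$.

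*Step 3: few prefixes are exceptional.* Put
$$
V(\omega)=\sum_{i\in I}\frac1b\sum_{z\in\Sigma}\|m_i^{\omega z}-m_i^\omega\|_2^2 .
$$
Replace the factors in (7) by $m_i(u_i)$ one at a time and apply Cauchy–Schwarz. This gives $|f_l(u)-m_{N_l}(u)|\le\sqrt{|I|V(\omega)}$. If $\omega$ is not calm, the left side exceeds $\frac\delta2\eta^{|I|}$ for some $l$ and $u$, so $V(\omega)\ge\gamma$.

Let $\omega_0,\dots,\omega_g$ be the successive prefixes of a uniform word. Each sequence $(m_i^{\omega_h})_h$ is a martingale of probability vectors. Let $p_i$ be its initial value, and let $p_I$ be the product of the $p_i$.

Fix $i$ and $v$. Call $h<g$ *exceptional* if $m_i^{\omega_h}(v)\ge\eta$ and $\omega_h$ is not calm. By the maximal inequality, $m_i^{\omega_h}(v)$ reaches $\eta$ with probability at most $p_i(v)/\eta$.

Condition on the prefix at which this first happens. The quantity $V(\omega_h)$ is the expected increment of $\sum_{i'}\|m_{i'}^{\omega_h}\|_2^2$, which lies in $[0,|I|]$. So the expected sum of $V(\omega_h)$ from then on is at most $|I|$. Hence the unconditional expected number of exceptional $h$ is at most
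$$
\frac{p_i(v)}{\eta}\cdot\frac{|I|}{\gamma}\le\delta g\,p_i(v).
$$

Let $Q=\frac1g\sum_{h<g}\mathbb E\,Q^{\omega_h}$. By (9) and the last bound, $Q_i\ge(1-2\delta)p_i$.

Let $Y_l$ be the color measure of $\mu_l+\delta\nu$ on $N_l$. By (8), the remainder $D_l=Y_l-Q_{N_l}$ is nonnegative. Its marginal on $i\in N_l$ is
$$
D_i=(1+\delta)p_i-Q_i\le3\delta p_i,
$$
which does not depend on $l$. All remainders have the same total mass $D_\emptyset\le3\delta$.

*Step 4: absorbing the remainder.* In each block choose a default color of $p_i$-probability at least $1/q$. Let a hat denote the extension of a measure to $\{1,\dots,q\}^I$ that gives the missing blocks their default colors. Define the signed measure
$$
Z=\sum_l\hat D_l-\sum_i(\deg i-1)\hat D_i+(1-L+|E|-|I|)\hat D_\emptyset ,
$$
where $\deg i$ is the degree of $i$ in $G$. Its total mass is $D_\emptyset$.

Project $Z$ onto $N_l$. For each $i\in N_l$, the $\deg i-1$ other segments containing $i$ each give a copy of the projection of $\hat D_i$. These copies cancel the term for $i$ in the second sum. What is left is $D_l$ plus a multiple of the point mass at the default vector. That multiple is zero, since the total masses agree. So $Z_{N_l}=D_l$.

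By the choice of defaults, $\hat D_i$ and $\hat D_\emptyset$ are at most $3\delta q^{|I|}p_I$. Therefore
$$
Z\ge-3\delta(|E|+L)q^{|I|}p_I=-\varepsilon p_I.
$$
Thus $(Q+Z+\varepsilon p_I)/(1+\delta+\varepsilon)$ is a probability distribution. Since $p_I$ is the color law of $\nu_0$, its marginal on each $N_l$ is the color law of $w^l$. The coloring was arbitrary, so $w$ is $q$-consistent. □

## 7 Conclusions

Under regular choice, the structure of the consideration sets gives a guarantee $CDLP\ge SDCP{+}/\rho$ for all prices and capacities. No better guarantee can be read from the structure alone. For separated structures $\rho$ is the fractional induced arboricity of the intersection graph. On these structures, synchronization inequalities and cuts that see each block through a bounded number of colors can help on particular instances, but they cannot improve the guarantee.

Our extremal instances have large blocks and widely spread prices, so they do not conflict with the small gaps reported in [17]. We have not determined the worst case for bounded block sizes, for a single MNL model per segment, or for random utility models on structures that are not separated. In each of these cases $\rho$ remains an upper bound.

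## References

[1] Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66** 1661–1669.

[2] Atserias, A., P. G. Kolaitis. 2020. Consistency, acyclicity, and positive semirings. arXiv:2009.09488.

[3] Axenovich, M., P. Dörr, J. Rollin, T. Ueckerdt. 2018. Induced and weak induced arboricities. arXiv:1803.02152.

[4] Barahona, F., A. R. Mahjoub. 1986. On the cut polytope. *Mathematical Programming* **36** 157–173.

[5] Berbeglia, G., G. Joret. 2016. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. arXiv:1606.01371.

[6] Bront, J. J. M., I. Méndez-Díaz, G. Vulcano. 2009. A column generation algorithm for choice-based network revenue management. *Operations Research* **57** 769–784.

[7] Carbonnel, C., M. Romero, S. Živný. 2017. The complexity of general-valued CSPs seen from the other side. arXiv:1710.03148.

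[8] Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research* **67** 1283–1299.

[9] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[10] Hubička, J., M. Konečný, J. Nešetřil. 2022. All those EPPA classes (strengthenings of the Herwig–Lascar theorem). *Transactions of the American Mathematical Society* **375**.

[11] Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management* **10** 288–310.

[12] Meissner, J., A. K. Strauss, K. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22** 71–87.

[13] Romero, M., M. Wrochna, S. Živný. 2021. Treewidth-pliability and PTAS for Max-CSPs. *Proceedings of SODA*. arXiv:1911.03204.

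[14] Sagiv, Y., O. Shmueli. 1993. Solving queries by tree projections. *ACM Transactions on Database Systems* **18** 487–511.

[15] Sontag, D., A. Globerson, T. Jaakkola. 2008. Clusters and coarse partitions in LP relaxations. *Advances in Neural Information Processing Systems* **21**.

[16] Sontag, D., T. Jaakkola. 2007. New outer bounds on the marginal polytope. *Advances in Neural Information Processing Systems* **20**.

[17] Strauss, A. K., K. Talluri. 2012. A tractable consideration set structure for network revenue management. Barcelona GSE Working Paper 606, October version.

[18] Strauss, A. K., K. Talluri. 2017. Tractable consideration set structures for assortment optimization and network revenue management. *Production and Operations Management* **26** 1359–1368.

[19] Talluri, K. 2010. A randomized concave programming method for choice network revenue management. Working Paper 1215, Universitat Pompeu Fabra.

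[20] Vorob'ev, N. N. 1962. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* **7** 147–163.
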